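# Local Balancing of an Object by a Weak Quadrotor and a Ground Vehicle Without Measuring Its Inclination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the frictionless planar model, due to Nguyen, Catoire and Garone, of a bar hinged on an Unmanned Ground Vehicle (UGV) and held at its other end by an Unmanned Aerial Vehicle (UAV). The UAV is too weak to lift the bar. We ask whether the bar can be balanced *blindly*: each vehicle applies a proportional-derivative law to its own coordinate, and the thrust and the set-points are periodic functions of time. This is impossible if the motion of the UGV is prescribed. We show that the inertial coupling between the bar and the UGV, measured by a number $\mu\in(0,1)$, changes the answer.

First, for every $\mu$, each attainable pose is approximated arbitrarily well by locally exponentially stable periodic motions, provided that the UGV stiffness and force may be large. For the vertical pose no thrust is needed. Second, the bar can be held exactly at rest at the inclination $\alpha_d$, with local exponential stability and for suitable gains, if and only if $\mu\sin^2\alpha_d>(1-\min_{t>0}\frac{\sin t}{t})^{-1}\approx0.8215$. Third, the least peak thrust that holds the bar at rest at the vertical is of order $\sqrt{1-\mu}$ times the lifting thrust.

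## 1 Introduction

Teams of aerial and ground robots can handle objects that the aerial robot could not carry alone. Nguyen, Catoire and Garone [1] study a basic example, in which a UGV positions the lower end of a bar while a UAV regulates the inclination. Their model includes the reaction of the bar on the UGV, which was neglected in the earlier work [2]. Their UAV law needs the inclination and its rate, and their testbed has encoders at the joints for this purpose. It is natural to ask whether these measurements are necessary.

A UAV that can lift the bar can keep it upright simply by pulling upward. Internal tension plays a similar role in communication-less aerial manipulation [3]. The case of interest is therefore that of a *weak* UAV, for which the net vertical load on the bar points downward at all times.

Earlier work suggests a negative answer in this case. An inverted pendulum whose pivot follows a prescribed horizontal motion is known as Whitney's pendulum. It has non-falling motions [4], but these are unstable (see [5] and Lemma 1 below). Polekhin [6] obtains asymptotically stable non-falling motions by adding the rapid vertical vibration of Stephenson and Kapitza [7,8]. That mechanism reverses the effective gravity during part of each cycle, which is exactly what a weak UAV cannot do. Stabilization by periodic gains is also the subject of Brockett's problem [9,10], but in that problem the gain may have either sign.

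In this paper, we show that the reaction term introduced in [1] removes the obstruction. The UGV keeps the proportional-derivative (PD) law of [1], which is only a spring and a damper, and no observer is used. There are three results.

- For any nonzero coupling, every periodic motion of the bar that is not identically vertical can be made stable by an arbitrarily small modification, using a stiff and strong enough UGV (Theorem 4). In particular, an inverted pendulum on a damped cart can be stabilized near the vertical in open loop, by shaking the cart *horizontally* through a spring (Corollary 5).
- Holding the bar exactly at rest requires a minimum coupling, which we determine exactly (Theorem 9).
- At the vertical, the thrust needed to hold the bar at rest tends to zero as the coupling tends to one, and we find its order (Theorem 11).

To the best of our knowledge, these results are new. They are local existence results for the frictionless model.

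Section 2 states the problem and Section 3 derives the variational equations. Sections 4, 5 and 6 present the three results. The longer proofs are in the appendices.

## 2 Problem Statement

Let $x$ be the position of the UGV, $\alpha\in(0,\pi)$ the inclination of the bar, and $\beta$ the direction of the thrust. Both angles are measured from the horizontal. The model of [1] is

$$
\begin{aligned}
M_t\ddot x-M_aL(\ddot\alpha\sin\alpha+\dot\alpha^2\cos\alpha)&=u_3+u_1\cos\beta,\\
\mathcal I_0\ddot\alpha-M_a(\ddot x\sin\alpha-g\cos\alpha)&=u_1\sin(\beta-\alpha),\\
\mathcal I_a\ddot\beta&=u_2 .
\end{aligned}\tag{1}
$$

Here $u_1\ge0$ is the thrust, $u_2$ the UAV torque, and $u_3$ the UGV force. The bar has length $L$, the total mass is $M_t$, and $M_a$ is the apparent mass of the bar and the UAV at the tip. Their moment of inertia about the hinge is $\mathcal I_0L$, and $\mathcal I_a$ is the moment of inertia of the UAV. We call

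$$
\mu\triangleq\frac{M_a^2L}{M_t\mathcal I_0}
$$

the *coupling*. Since the inertia matrix is positive definite, $0<\mu<1$.

A *blind scheme* consists of four positive gains and of smooth signals $u_1(t)\geq 0$, $\beta_r(t)$, $x_r(t)$ with a common period $\tau$. The thrust is applied in open loop, and

$$
\begin{aligned}
u_2&=\mathcal I_a\ddot\beta_r+k_{p,\beta}(\beta_r-\beta)+k_{v,\beta}(\dot\beta_r-\dot\beta),\\
u_3&=k_{p,x}(x_r-x)-k_{v,x}\dot x-u_1\cos\beta_r .
\end{aligned}\tag{2}
$$

Neither vehicle uses $\alpha$, and the two share only a clock. The scheme is *weak* if $\max u_1<M_ag$.

A periodic solution is called *stable* if all its Floquet multipliers have modulus less than one, which is equivalent to local exponential stability. It is called *unstable* if some multiplier has modulus greater than one. A scheme *holds* the pose $(x_d,\alpha_d)$ if $(x,\alpha,\beta)=(x_d,\alpha_d,\beta_r(t))$ is a stable solution. Saturations of $u_2$ and $u_3$ do not affect these notions as long as they are inactive along the solution, so we will report the size of these inputs.

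The attitude error obeys an autonomous, exponentially stable equation. The variational equations are therefore block triangular, and we may set $\beta=\beta_r$ from now on.

## 3 Attainable Motions

In this section, the model is normalized and linearized along a motion. Take $\sqrt{\mathcal I_0/(M_ag)}$ as the unit of time, and define

$$
z=\frac{M_ax}{\mathcal I_0},\qquad (f_1,f_2)=\frac{u_1}{M_ag}(\cos\beta_r,\sin\beta_r),\qquad \xi=\cos\alpha,\qquad\sigma=\sin\alpha .
$$

A scheme is weak exactly when $|f|<1$ at all times. The closed loop reads

$$
\ddot\alpha=(\ddot z-f_1)\sigma-(1-f_2)\xi,\qquad \ddot z+\mu\ddot\xi+c\dot z+k(z-z_r)=0,
$$

where $k$, $c$, $z_r$ are fixed positive multiples of $k_{p,x}$, $k_{v,x}$, $x_r$.

We use a standard change of coordinates for the cart-pole (see, *e.g.,* [11]). Define $y\in\mathbb R$ by $\xi=\tanh y$, so that $\sigma=1/\cosh y$, and let $w=z+y$. Since $\dot\alpha=-\sigma\dot y$ and $\dot\sigma=-\sigma\xi\dot y$, we obtain

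$$
\ddot w=F(t,y,\dot y)\triangleq f_1+(1-f_2)\sinh y+\xi\dot y^2,\tag{3}
$$

$$
m(y)\ddot z+c\dot z+k(z-z_r)+Q(t,y,\dot y)=0,\tag{4}
$$

where $m\triangleq1-\mu\sigma^2$ and $Q\triangleq\mu\sigma^2(F-2\xi\dot y^2)$.

A smooth $\tau$-periodic pair $(z,y)$ satisfying (3) is called an *attainable motion* for $f$. It solves the closed loop if $z_r$ is defined by (4).

Let $W$, $\zeta$ and $\eta=W-\zeta$ be the variations of $w$, $z$ and $y$. With $m'=2\mu\sigma^2\xi$, they satisfy

$$
\begin{aligned}
&\ddot W=F_y\eta+2\xi\dot y\,\dot\eta,\\
&m\ddot\zeta+c\dot\zeta+k\zeta+(m'\ddot z+Q_y)\eta-m'\dot y\,\dot\eta=0 .
\end{aligned}\tag{5}
$$

For a weak scheme,

$$
F_y=(1-f_2)/\sigma+\sigma^2\dot y^2>0.\tag{6}
$$

This inequality gives the known instability of Whitney's pendulum, which we recall for comparison.

**Lemma 1.** *If $|f|<1$ and the motion $z(t)$ of the UGV is prescribed, then every periodic solution of (3) is unstable.*

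*Proof.* Here $\zeta=0$. With $\Pi=\sigma^2\dot W$, the first equation of (5) becomes $\dot W=\Pi/\sigma^2$, $\dot\Pi=\sigma^2F_yW$. Both coefficients have a positive lower bound. Hence $W+\Pi$ grows exponentially from positive initial data. ∎

## 4 Stability of Periodic Motions

This section shows that Lemma 1 fails for every $\mu>0$ once the UGV is driven by a PD law. The idea is that the natural frequency $\sqrt{k/m(y)}$ of the UGV depends on the inclination. A small resonant vibration therefore couples the falling mode of the bar to the damped mode of the UGV. This is the mechanism of cavity optomechanics [12], with the UGV in the role of the cavity. We first derive the limit of (5) as $k\to\infty$, and then shape the vibration so that the two modes are exchanged once per period.

Fix $\mu\in(0,1)$, $c>0$, a force with $|f|<1$, and an attainable motion $(z_0,y_0)$ with $y_0\not\equiv0$. Choose the origin of time so that $y_0(0)\neq0$. The subscript $0$ denotes values along this motion. Define

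$$
\omega_0=m(y_0)^{-1/2},\qquad 2\kappa=c\,\omega_0^2-\dot\omega_0/\omega_0 .
$$

Call $\gamma:(0,\tau)\to\mathbb C$ an *envelope* if it is smooth and has compact support in $\{t:y_0(t)\ne0\}$. Let $\Psi_\gamma$ be the transition matrix over $[0,\tau]$ of the following system on $\mathbb R^2\times\mathbb C$:

$$
\dot W=\Pi/\sigma_0^2,\qquad
\dot\Pi=\sigma_0^2(F_y)_0W-\operatorname{Re}(\bar\gamma Z),\qquad
\dot Z=-\kappa Z+i\mu\omega_0\gamma W.\tag{7}
$$

**Lemma 2.** *Fix an envelope $\gamma$. For every large $k$, there is an attainable motion $(z,y)$ for the same force $f$ such that:*

1. *$\|z-z_0\|_\infty+\|y-y_0\|_\infty=O(k^{-1/2})$ and $\|u_3\|_\infty=O(k^{1/4})$;*
2. *the monodromy matrix of (5) is similar to $\operatorname{diag}(I,R_k)(\Psi_\gamma+o(1))$, where $R_k$ is a rotation of the $Z$-plane.*

*Proof.* We add to $y_0$ a resonant oscillation of amplitude $k^{-3/4}$ and average (5). The details are in Appendix A. ∎

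**Lemma 3.** *There is an envelope $\gamma$ such that $\operatorname{diag}(I,R)\Psi_\gamma$ has spectral radius less than one for every rotation $R$.*

*Proof.* A short train of pulses exchanges $(W,\Pi)$ and $Z$, and compensates in advance for the growth of the falling mode. The details are in Appendix B. ∎

The two lemmas give the first main result.

**Theorem 4.** *Let $\mu\in(0,1)$ and $k_{v,x}>0$. Consider smooth $\tau$-periodic signals $u_1\in[0,M_ag)$ and $\beta_r$, and an attainable motion $(x_0,\alpha_0)$ for them with $\alpha_0\not\equiv\pi/2$. For every sufficiently large $k_{p,x}$, there is a smooth $\tau$-periodic set-point $x_r$ such that (1)–(2) has a stable $\tau$-periodic solution with*

$$
\|x-x_0\|_\infty+\|\alpha-\alpha_0\|_\infty=O(k_{p,x}^{-1/2}),\qquad\|u_3\|_\infty=O(k_{p,x}^{1/4}).
$$

*Proof.* Take $\gamma$ from Lemma 3. The rotations form a compact set, so the conclusion of Lemma 3 holds for all matrices near $\Psi_\gamma$. Now apply Lemma 2. ∎

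For a thrust limit $T_{max}<M_ag$, the attainable poses are those with $M_ag|\cos\alpha_d|\le T_{max}$ [1]. All of them can be approximated blindly, at no extra cost in thrust.

**Corollary 5.** *Let $\mu\in(0,1)$, $x_d\in\mathbb R$, $\alpha_d\in(0,\pi)$ and $\varepsilon>0$. If the UGV force is not limited, there is a blind scheme with constant $\beta_r$ and constant thrust $u_1=M_ag|\cos\alpha_d|$ that has a stable periodic solution within $\varepsilon$ of $(x_d,\alpha_d)$. For $\alpha_d=\pi/2$, the thrust is zero.*

*Proof.* If $\alpha_d\ne\pi/2$, apply Theorem 4 to the constant motion, with $\beta_r=\alpha_d+\frac\pi2\operatorname{sign}\cos\alpha_d$.

If $\alpha_d=\pi/2$, take $f=0$ and $y_0=\epsilon\sin t$ with $\epsilon>0$ small. Then $F(t,y_0,\dot y_0)$ changes sign under $t\mapsto t+\pi$, so it has zero mean. Thus (3) has a periodic solution $w_0=z_d+O(\epsilon)$, and Theorem 4 applies to this motion. ∎

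## 5 Stability of Points of Equilibrium

We now require the bar and the UGV to be exactly at rest. We first prove an obstruction based on the sign of an impulse response, and then show that it is the only obstruction.

By (3)–(4), a pose $(x_d,\alpha_d)$ is a constant solution exactly when $z_r=z_d$ and

$$
f=(-p\,\xi,\;1-p\,\sigma)
$$

for some periodic function $p$. This function is the normalized compressive load along the bar. Since $|f|^2=1-2\sigma p+p^2$, the scheme is weak if and only if $0<p<2\sigma$. System (5) becomes

$$
\ddot W=p(t)\eta,\qquad\ddot\zeta+c_1\dot\zeta+k_1\zeta=-r\,p(t)\eta,\qquad r\triangleq\frac{\mu\sigma^2}{1-\mu\sigma^2},\tag{8}
$$

where $c_1=c/m$ and $k_1=k/m$. The transfer function from $p\eta$ to $\eta$ is

$$
H(s)=\frac1{s^2}+\frac r{s^2+c_1s+k_1}=\int_{[0,\infty)}\frac{d\nu(\omega)}{s^2+\omega^2},\qquad\operatorname{Re}s>0.\tag{9}
$$

The positive measure $\nu$ consists of a unit atom at $0$ and of the density

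$$
\frac{2r}{\pi}\,\frac{c_1\omega^2}{(k_1-\omega^2)^2+c_1^2\omega^2},
$$

whose mass is $r$. This is the Poisson formula for the positive real function $s/(s^2+c_1s+k_1)$.

Define the constants $r^*$ and $\mu^*$ by

$$
\min_{t>0}\frac{\sin t}t=-\frac1{r^*},\qquad\mu^*\triangleq\frac{r^*}{1+r^*}.
$$

Numerically, $r^*\approx4.603$ and $\mu^*\approx0.8215$. Note that $r>r^*$ is equivalent to $\mu\sigma^2>\mu^*$.

**Lemma 6.** *If $r\le r^*$, then (8) is unstable for all $c_1,k_1>0$ and all continuous periodic $p>0$.*

*Proof.* By (9), the impulse response of $H$ satisfies

$$
h(t)=\int\frac{\sin\omega t}\omega\,d\nu(\omega)\ge t\,(1-r/r^*)\ge0 .
$$

The solution with $W(0)=1$ and all other initial data zero satisfies $\eta=1+h*(p\eta)$. The Neumann series of this Volterra equation gives $\eta\ge1$.

Suppose that no multiplier has modulus greater than one. Then $\eta$ grows at most polynomially, so its Laplace transform $\hat\eta(s)$ is finite and positive for $s>0$. It satisfies $\hat\eta(s)\ge(\min p)H(s)\hat\eta(s)$. This is impossible for small $s$, since $H(s)\ge s^{-2}$. ∎

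For the converse, we start with the undamped system and impulsive loads. Adding damping to a marginally stable system of this kind may destabilize it. The next lemma shows that the load can be redesigned to prevent this.

Consider on $\mathbb R^4$ a Hamiltonian $\mathcal H-\frac p2\ell^2$, where $\mathcal H$ is a quadratic form and $\ell$ is a linear form. Write its equations as $\dot X=(A+pB)X$. An impulse of size $P$ in $p$ acts as the *kick* $I+PB$. Call a symplectic matrix *elliptic* if it has four distinct eigenvalues on the unit circle.

**Lemma 7.** *Let $\mathcal P$ be $(0,\infty)$ or $\mathbb R$, let $(\ell,A)$ be observable, and let $D$ be a matrix with negative trace. Suppose that some finite product of matrices $e^{tA}$, $t>0$, and $I+PB$, $P\in\mathcal P$, is elliptic. Then there are $\hat c>0$ and a smooth periodic $\hat p:\mathbb R\to\mathcal P$ such that $\dot X=(A+\hat p(t)B+\hat cD)X$ is stable.*

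*Proof.* The undamped system is controllable on the symplectic group, and this allows us to spread the damping evenly over all directions. The details are in Appendix C. ∎

For $c_1=0$ and $k_1=1$, system (8) has the above form, with $\ell=\eta$ and $\mathcal H=\frac12\dot W^2+\frac1{2r}(\dot\zeta^2+\zeta^2)$. It is observable, because the functions $1,t,\cos t,\sin t$ are independent.

**Lemma 8.** *For this system, if $r>r^*$, there are $t_1,t_2,P>0$ such that $e^{t_2A}(I+PB)e^{t_1A}(I+PB)$ is elliptic.*

*Proof.* We take $P$ large and $t_1$ near a point where $t+r\sin t$ changes sign. The details are in Appendix D. ∎

We can now characterize the poses that can be held.

**Theorem 9.** *Let $x_d\in\mathbb R$ and $\alpha_d\in(0,\pi)$. There is a weak blind scheme that holds $(x_d,\alpha_d)$ if and only if*

$$
\mu\sin^2\alpha_d>\mu^* .\tag{10}
$$

*If (10) holds, $u_2$ and $u_3$ can be made arbitrarily small along the solution. If it fails, the pose is unstable under every weak blind scheme for which it is a constant solution.*

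*Proof.* If (10) fails, apply Lemma 6.

If (10) holds, Lemmas 7 and 8 give $\hat c>0$ and $\hat p>0$ that make (8) stable with $k_1=1$. By rescaling time, (8) is also stable for

$$
k_1=\epsilon^2,\qquad c_1=\epsilon\hat c,\qquad p(t)=\epsilon^2\hat p(\epsilon t).
$$

For small $\epsilon$ we have $0<p<2\sigma$, so the scheme is weak. Moreover, $f$ is close to $(0,1)$, so it defines smooth periodic signals $u_1$ and $\beta_r$. Along the solution, $u_2=\mathcal I_a\ddot\beta_r=O(\epsilon^4)$ and $u_3=-u_1\cos\beta_r=O(\epsilon^2)$. ∎

Condition (10) can hold only within $25^\circ$ of the vertical. For a vertical bar of negligible mass, it says that the mass at the tip exceeds $r^*$ times the mass of the UGV. The parameters reported in [1] give $\mu\approx0.008$. For that value no pose can be held exactly at rest by a weak blind scheme, although Corollary 5 still applies.

## 6 Thrust Requirements

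The scheme constructed in Theorem 9 uses a thrust close to $M_ag$. This section determines the order of the thrust that is actually needed at the vertical. There, $f_1=0$, $p=1-f_2$ and $1+r=1/(1-\mu)$.

Let $T^*(\mu)$ be the infimum of $\max u_1/(M_ag)$ over all blind schemes that hold a vertical pose. A constant thrust $f_2>1$ holds such a pose. Indeed, $p<0$ makes the energy of (8) positive definite and nonincreasing, and $\dot\zeta\equiv0$ forces the zero solution. Hence $T^*\le1$. By Theorem 9, $T^*(\mu)=1$ exactly when $\mu\le\mu^*$.

By (9), $H$ decreases from $+\infty$ to $0$ on the positive real axis. Let $s_*>0$ be the solution of $H(s_*)=1$.

**Lemma 10.** *For all $c_1,k_1>0$ and all $s$ with $\operatorname{Re}s=s_*/2$, we have $H(s)\ne1$ and*

$$
\left|\frac{H(s)}{1-H(s)}\right|\le(1+\sqrt2)\sqrt{1+r}.
$$

*Proof.* The estimate follows from the representation (9). The details are in Appendix E. ∎

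**Theorem 11.** *There is an absolute constant $C$ such that, for all $\mu\in(0,1)$,*

$$
(\sqrt2-1)\sqrt{1-\mu}\;\le\;T^*(\mu)\;\le\;C\sqrt{1-\mu}.
$$

*Proof. Lower bound.* We argue as in the instability version of the circle criterion [13]. Suppose that $\|f_2\|_\infty<(\sqrt2-1)\sqrt{1-\mu}$, and consider (8) with $p=1-\theta f_2$ for $\theta\in[0,1]$.

A multiplier of modulus $e^{s_*\tau/2}$ would give a nonzero Floquet solution with $\eta=e^{st}\tilde\eta(t)$, where $\operatorname{Re}s=s_*/2$ and $\tilde\eta$ is $\tau$-periodic. We have $\tilde\eta\not\equiv0$, because the unforced equations for $W$ and $\zeta$ have no exponentially growing solutions. With $s_n=s+2\pi in/\tau$, the Fourier coefficients satisfy

$$
\tilde\eta_n=-\theta\,\frac{H(s_n)}{1-H(s_n)}\,(f_2\tilde\eta)_n .
$$

Lemma 10 and Parseval's identity then give $\|\tilde\eta\|_2<\|\tilde\eta\|_2$, a contradiction.

Thus the number of multipliers outside the circle of radius $e^{s_*\tau/2}$ does not depend on $\theta$. For $\theta=0$, the number $e^{s_*\tau}$ is such a multiplier. The system is therefore unstable for $\theta=1$.

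*Upper bound.* Consider the auxiliary system

$$
V''=\eta,\qquad\eta''+\hat c\,\eta'=q\eta+V.\tag{11}
$$

For $\hat c=0$, it has the Hamiltonian $\frac12(V'^2+\eta'^2)-V\eta-\frac q2\eta^2$. For $q=\hat c=0$, it is observable from $\eta$, and its impulse response is $\frac12(\sinh t+\sin t)$. By the matrix determinant lemma, $\lambda^{-2}\det(\lambda I-e^{tA}(I+PB))$ equals

$$
\chi(v)=(v-2\cosh t)(v-2\cos t)-\tfrac P2\big[(v-2\cos t)\sinh t+(v-2\cosh t)\sin t\big],
$$

where $v=\lambda+1/\lambda$. Take $P=-4\coth\pi$. At $t=\pi$ we have $\chi(v)=v(v+2)$. For $t$ slightly larger than $\pi$,

$$
\chi(-2)=P(1+\cosh t)\sin t+O((t-\pi)^2)>0 .
$$

So $\chi$ has two distinct roots in $(-2,2)$, and the matrix is elliptic. Lemma 7 with $\mathcal P=\mathbb R$ gives $\hat c>0$ and a smooth periodic $q$ that make (11) stable. These do not depend on $\mu$. Let $\bar q=\max|q|$.

Put $\epsilon=\sqrt{1-\mu}$. In the variables $(W,\eta)$, system (8) at the vertical reads

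$$
\ddot W=p\eta,\qquad\epsilon^2\ddot\eta+c\dot\eta=(p-k)\eta+kW+c\dot W .
$$

Choose $\beta_r=\pi/2$ and

$$
f_2(t)=\epsilon\big(\bar q-q(t/\sqrt\epsilon)\big)\ge0,\qquad k=1-\epsilon\bar q,\qquad c=\epsilon^{3/2}\hat c .
$$

In the time $t/\sqrt\epsilon$, and with $W=\epsilon V$, the system becomes

$$
V''=p\eta,\qquad \eta''+\hat c\eta'=q\eta+kV+\epsilon\hat cV'.
$$

This is an $O(\epsilon)$ perturbation of (11) with the same period, so it is stable for $\epsilon\le\epsilon_0$, for some $\epsilon_0>0$. In that range, $T^*\le2\bar q\epsilon$. For $\epsilon>\epsilon_0$, we have $T^*\le1\le\epsilon/\epsilon_0$. ∎

## 7 Conclusions

We have shown that a weak UAV and a PD-controlled UGV can locally balance a bar without measuring its inclination, because the bar pushes back on the UGV. Any coupling suffices if a small vibration and a large UGV force are accepted. Exact rest is possible precisely under condition (10), and at the vertical it requires a thrust of order $M_ag\sqrt{1-\mu}$.

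No simulations or experiments are reported. We have not estimated the basins of attraction or the tolerance to joint friction and parameter errors. Since the constructions rely on resonance, these margins should be expected to be small. It also remains open how accurately a pose can be kept under a given bound on the UGV force when (10) fails.

## Appendix A. Proof of Lemma 2

We first construct the motion and then average its variational equations.

*The motion.* Let $\Omega=\sqrt k$ and $a=\gamma/(\sigma_0^2\xi_0\omega_0^2)$, extended by zero outside the support of $\gamma$. For $|\delta|\le1$ and $t\in[0,\tau]$, put

$$
\omega=m(y_0+\delta)^{-1/2},\qquad\phi=\Omega\int_0^t\omega,\qquad\tilde y=\Omega^{-3/2}\operatorname{Re}(ae^{i\phi}),\qquad y=y_0+\delta+\tilde y .
$$

Since $a$ vanishes near $0$ and $\tau$, the function $y$ extends to a smooth periodic function. We have $\dot{\tilde y}=O(\Omega^{-1/2})$. Hence, uniformly in $\delta$,

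$$
F(t,y,\dot y)=F(t,y_0+\delta,\dot y_0)+\frac d{dt}\big[2\tanh(y_0+\delta)\,\dot y_0\,\tilde y\big]+O(\Omega^{-1}).\tag{A.1}
$$

The integral of the first term over a period vanishes at $\delta=0$. By (6), its derivative in $\delta$ has a positive lower bound. The intermediate value theorem therefore gives $\delta=O(\Omega^{-1})$ such that $\int_0^\tau F(t,y,\dot y)\,dt=0$.

Fix this $\delta$. Let $w$ be the periodic solution of (3) with the same mean as $w_0$, and let $z=w-y$. Integrating (A.1) twice gives $w-w_0=O(\Omega^{-1})$. Moreover,

$$
\ddot y=-\Omega^{1/2}\omega^2\operatorname{Re}(ae^{i\phi})+O(1),\qquad\ddot z=-\ddot y+O(1).\tag{A.2}
$$

By (1), $u_3=O(\Omega^{1/2})$. This proves the first claim.

*The variational equations.* Let $b=2\xi\dot y$. On $[0,\tau]$, define

$$
\Pi=\sigma^2(\dot W+b\zeta),\qquad Z=\Omega^{-1/2}e^{-i\phi}\big(\Omega\zeta-i\dot\zeta/\omega\big).
$$

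Then $\zeta=\Omega^{-1/2}\operatorname{Re}(Ze^{i\phi})$ and $\dot\zeta=-\Omega^{1/2}\omega\operatorname{Im}(Ze^{i\phi})$. Below, $\simeq$ denotes equality up to a linear form in $(W,\Pi,Z)$ whose coefficients are uniformly $O(\Omega^{-1/2})$.

The first equation of (5) gives exactly $\dot\Pi=\sigma^2[F_y\eta+(\dot b-b^2)\zeta]$. Since $\dot b=2\xi\ddot y+O(1)$, it follows from (A.2) that

$$
\dot W\simeq\Pi/\sigma_0^2,\qquad\dot\Pi\simeq\sigma_0^2(F_y)_0W-2\operatorname{Re}(\gamma e^{i\phi})\operatorname{Re}(Ze^{i\phi}).\tag{A.3}
$$

Differentiating the definition of $Z$ gives

$$
e^{i\phi}\dot Z=-\frac{i}{\Omega^{1/2}\omega}\Big(\ddot\zeta+\Omega^2\omega^2\zeta-\frac{\dot\omega}\omega\dot\zeta\Big).
$$

The second equation of (5) can be written as

$$
-m\ddot\zeta=\Omega^2\zeta+(c+m'\dot y)\dot\zeta+(m'\ddot z+Q_y)(W-\zeta)-m'\dot y\,\dot W .
$$

We have $1/m(y)=\omega^2+O(\Omega^{-3/2})$ and $\omega^2m'\dot y=-2\dot\omega/\omega+O(\Omega^{-1/2})$. The terms in $\zeta$ therefore cancel up to the allowed error, and (A.2) yields

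$$
e^{i\phi}\dot Z\simeq-2i\kappa\operatorname{Im}(Ze^{i\phi})+2i\mu\omega_0\operatorname{Re}(\gamma e^{i\phi})\,W.\tag{A.4}
$$

Let $\mathcal A_\Omega(t)$ be the coefficient matrix of the exact system in $(W,\Pi,Z)$, and let $\mathcal A(t)$ be that of (7). By (A.3)–(A.4), their difference is $O(\Omega^{-1/2})$ plus fixed smooth functions multiplied by $e^{\pm2i\phi}$. Integration by parts shows that $\Theta(t)=\int_0^t(\mathcal A_\Omega-\mathcal A)$ tends to zero uniformly.

The substitution $X=(I+\Theta)Y$ turns $\dot X=\mathcal A_\Omega X$ into $\dot Y=(I+\Theta)^{-1}(\mathcal A+\mathcal A_\Omega\Theta)Y$. Since $\mathcal A_\Omega$ is bounded, this coefficient matrix tends uniformly to $\mathcal A$. Hence the transition matrix over $[0,\tau]$ tends to $\Psi_\gamma$.

Finally, the changes of variables at $t=0$ and $t=\tau$ differ only by the factor $e^{-i\phi(\tau)}$ in $Z$. This proves the second claim. ∎

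## Appendix B. Proof of Lemma 3

The four-pulse shear and the three-pulse exchange used below are borrowed from pulsed optomechanics [14,15].

Let $\mathcal G$ be the set of matrices $G$ with the following property. For every $\varepsilon>0$ there is $d>0$ such that, on every nondegenerate interval $J\subset[0,d]$, some envelope supported inside $J$ makes the transition matrix of (7) over $J$ $\varepsilon$-close to $G$. The set $\mathcal G$ is closed. Splitting $J$ in two shows that it is also closed under products.

*Pulses.* Let $\vartheta=\mu\omega_0(0)>0$ and $\Gamma\in\mathbb C$. Take $\gamma$ equal to $\Gamma$ times a nonnegative bump of unit integral. Up to $O(d)$, the transition matrix is

$$
E_\Gamma:(W,\Pi,Z)\mapsto\big(W,\;\Pi-\operatorname{Re}(\bar\Gamma Z),\;Z+i\vartheta\Gamma W\big).
$$

Hence $E_\Gamma\in\mathcal G$. The product $E_{-\Gamma'}E_{-\Gamma}E_{\Gamma'}E_\Gamma$ is the shear

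$$
K_P:\Pi\mapsto\Pi+PW,\qquad P=-2\vartheta\operatorname{Im}(\bar\Gamma\Gamma'),
$$

which leaves $W$ and $Z$ unchanged. The same construction works at any fixed small time $t>0$, with $\vartheta$ replaced by $\mu\omega_0(t)$. Thus every $K_P$, $P\in\mathbb R$, is a limit of transition matrices over intervals shrinking to $t$.

*The $(W,\Pi)$-plane.* Choose $t_1<t_2<t_3$ inside $J$. Let $\Phi_1,\Phi_2\in SL(2,\mathbb R)$ be the transition matrices of $(W,\Pi)$ between these times for $\gamma=0$. Their upper right entries are positive by (6).

The upper right entry of $K_{P_3}\Phi_2K_{P_2}\Phi_1K_{P_1}$ is then a nonconstant affine function of $P_2$ alone. Once this entry is nonzero, $P_1$ and $P_3$ set the two diagonal entries freely. So the product can equal any $U\in SL(2,\mathbb R)$ with $U_{12}\ne0$. Meanwhile, $Z$ is multiplied by $1+O(d)$. Since $\mathcal G$ is closed, $\operatorname{diag}(U,I)\in\mathcal G$ for all $U\in SL(2,\mathbb R)$.

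*The exchange.* Write $Z=\sqrt\vartheta\,(Z_2+iZ_1)$, and use the coordinates $(W,\Pi,Z_1,Z_2)$. The pulse $\Gamma=1/\sqrt\vartheta$ is

$$
S_1:\quad Z_1\mapsto Z_1+W,\qquad\Pi\mapsto\Pi-Z_2 .
$$

The pulse $\Gamma=-i/\sqrt\vartheta$, conjugated by $(W,\Pi)\mapsto(\Pi,-W)$, is

$$
S_2:\quad W\mapsto W-Z_1,\qquad Z_2\mapsto Z_2+\Pi .
$$

Therefore $\mathcal G$ contains

$$
S=S_1S_2S_1=\begin{bmatrix}0&-I\\I&0\end{bmatrix}.
$$

*Conclusion.* For $\gamma=0$, the transition matrix over $[0,\tau]$ is $\operatorname{diag}(\Phi,\rho I)$, where $\Phi\in SL(2,\mathbb R)$ and $\rho=\exp(-\frac c2\int_0^\tau\omega_0^2)<1$. Since $S\operatorname{diag}(\Phi^{-1},I)\in\mathcal G$, we can make $\Psi_\gamma$ arbitrarily close to

$$
\Psi=\operatorname{diag}(\Phi,\rho I)\,S\,\operatorname{diag}(\Phi^{-1},I).
$$

For any rotation $R$, the matrix $\operatorname{diag}(I,R)\Psi$ is similar to $\operatorname{diag}(I,\rho R)S$, whose square is $-\rho\operatorname{diag}(R,R)$. Its spectral radius is thus $\sqrt\rho<1$. By compactness of the set of rotations, any $\Psi_\gamma$ close enough to $\Psi$ has the required property. ∎

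## Appendix C. Proof of Lemma 7

*Controllability.* Let $\mathcal S\subset Sp(4,\mathbb R)$ be the semigroup generated by the matrices $e^{t(A+pB)}$ with $t>0$ and $p\in\mathcal P$. Its closure contains the elliptic product of the hypothesis.

Identify Hamiltonian matrices with quadratic forms, and let $\ell_t=\ell e^{tA}$. The Lie algebra generated by $A$ and $B$ contains every $\ell_t^2$, and hence every Poisson bracket

$$
\{\ell_s^2,\ell_t^2\}=4\{\ell_s,\ell_t\}\,\ell_s\ell_t .
$$

By observability, the $\ell_t$ span the dual space. So the analytic scalar function $\{\ell_s,\ell_t\}$ is nonzero for a dense set of $(s,t)$. The algebra therefore contains all products $\ell_s\ell_t$, and it equals $\mathfrak{sp}(4,\mathbb R)$.

For a bracket-generating family of vector fields, the interior of a reachable set is dense in that set [16, Chapter 3]. Thus $\operatorname{int}\mathcal S$ is dense in $\mathcal S$.

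The elliptic matrices form an open subset of $Sp(4,\mathbb R)$. Each is conjugate to a direct sum of two rotations, so those of finite order are dense among them. Hence $\operatorname{int}\mathcal S$ contains a matrix of finite order, and therefore contains $I$. Since $Sp(4,\mathbb R)$ is connected, $\mathcal S=Sp(4,\mathbb R)$.

*Damping.* We average over a finite group, as in dynamical decoupling [17]. Call a piecewise constant $p:[0,\tau]\to\mathcal P$ a *loop* if the undamped transition matrix $X(t)$ satisfies $X(\tau)=I$. With damping, the monodromy matrix of a loop is

$$
I+\hat cN+O(\hat c^2),\qquad N=\int_0^\tau X^{-1}DX\,dt .
$$

Fix one loop and call its matrix $N_0$. Then $\operatorname{tr}N_0=\tau\operatorname{tr}D<0$.

In canonical coordinates, the quaternion group $Q_8\subset SU(2)\subset Sp(4,\mathbb R)$ acts orthogonally and irreducibly on $\mathbb R^4$. The symmetric part of $\sum_{G\in Q_8}G^{-1}N_0G$ commutes with $Q_8$. It is therefore scalar, and equal to $2(\operatorname{tr}N_0)I$.

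For each $G\in Q_8$ in turn, steer from $I$ to $G$, run the fixed loop $n$ times, and steer back to $I$. The result is a loop with

$$
N=n\sum_{G\in Q_8}G^{-1}N_0G+N_1,
$$

where $N_1$ does not depend on $n$. For large $n$, the symmetric part of $N$ is negative definite. For small $\hat c>0$, the monodromy matrix then has norm less than one. This persists when $p$ is mollified, since transition matrices depend continuously on $p$ in $L^1$. ∎

## Appendix D. Proof of Lemma 8

Let $M$ be the product in the statement. Put $h(t)=t+r\sin t$, $\tau=t_1+t_2$, $s_j=\sin t_j$ and $v=\lambda+1/\lambda$.

Write the equation $MX=\lambda X$ with the values of $\eta$ at the two kicks as additional unknowns. Eliminating either these two unknowns or $X$ gives, for large $|\lambda|$,

$$
\lambda^{-2}\det(\lambda I-M)=(v-2)(v-2\cos\tau)\det\big(I-P\,G(\lambda)\big),
$$

where

$$
G_{11}=G_{22}=\sum_{j\ge1}\frac{h(j\tau)}{\lambda^{j}},\qquad G_{21}=\sum_{j\ge0}\frac{h(t_1+j\tau)}{\lambda^{j}},\qquad G_{12}=\sum_{j\ge0}\frac{h(t_2+j\tau)}{\lambda^{j+1}}.
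$$

Summing the series, we obtain

$$
G=\frac1{v-2}\begin{bmatrix}\tau&t_2+t_1/\lambda\\t_2+\lambda t_1&\tau\end{bmatrix}
+\frac r{v-2\cos\tau}\begin{bmatrix}\sin\tau&s_2+s_1/\lambda\\s_2+\lambda s_1&\sin\tau\end{bmatrix}.
$$

The two bracketed matrices have determinants $-t_1t_2(v-2)$ and $-s_1s_2(v-2\cos\tau)$. Expanding gives $\lambda^{-2}\det(\lambda I-M)=v^2-a_1v+a_2$, with

$$
a_1=P^2h(t_1)h(t_2)+O(P),\qquad a_2=2P^2\Delta(t_1,t_2)+O(P),
$$

$$
\Delta\triangleq t_1t_2\cos\tau+r^2s_1s_2+r(\tau\sin\tau-t_1s_1-t_2s_2).
$$

The error terms are uniform for bounded $t_1,t_2$ as $P\to\infty$.

Since $r>r^*$, the analytic function $h$ takes both signs on $(0,\infty)$. It thus has an isolated zero $t_0>0$ at which it changes sign. As $t_2\to\infty$,

$$
\Delta(t_0,t_2)=t_2\operatorname{Im}\Big[e^{it_2}\big((r+it_0)e^{it_0}-r\big)\Big]+O(1).
$$

The amplitude of this sinusoid is nonzero, because $|r+it_0|>r$. So there are $t_2^+,t_2^->r$ with $\pm\Delta(t_0,t_2^\pm)>0$. Note that $h>0$ between $t_2^-$ and $t_2^+$.

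Choose $t_1^\pm$ with $\pm h(t_1^\pm)>0$, so close to $t_0$ that $\pm\Delta(t_1,t_2^\pm)>0$ for all $t_1$ between them. For large $P$, the function $a_1$ has opposite signs on the sides $t_1=t_1^\pm$ of the resulting rectangle. Likewise, $a_2+1$ has opposite signs on the sides $t_2=t_2^\pm$.

By the Poincaré–Miranda theorem, $a_1=0$ and $a_2=-1$ at some point of the rectangle. There the roots are $v=\pm1$, and the eigenvalues of $M$ are $e^{\pm i\pi/3}$ and $e^{\pm2i\pi/3}$. ∎

## Appendix E. Proof of Lemma 10

Write $s=s_*/2+i\psi$ and $u=s^2$. Since $H(s_*)=1$, the measure $d\nu_1=d\nu/(s_*^2+\omega^2)$ is a probability measure. It has an atom of mass $s_*^{-2}$ at $0$. By (9),

$$
1-H(s)=(u-s_*^2)\,\Lambda,\qquad\Lambda\triangleq\int\frac{d\nu_1(\omega)}{u+\omega^2}.
$$

Moreover, $|u-s_*^2|=|s|\,|s+s_*|\ge\max\{|u|,\tfrac34s_*^2\}$. There are two cases.

*Case $|\psi|\ge s_*/2$.* The imaginary parts of the numbers $1/(u+\omega^2)$ all have the same sign. Keeping only the atom in $\operatorname{Im}\Lambda$ gives

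$$
|1-H|\ge\frac{|\operatorname{Im}u|}{s_*^2|u|}>0 .
$$

Since $\nu$ has mass $1+r$, the Cauchy–Schwarz inequality gives

$$
|1-H|\ge|\operatorname{Im}H|=|\operatorname{Im}u|\int\frac{d\nu}{|u+\omega^2|^2}\ge\frac{|\operatorname{Im}u|\,|H|^2}{1+r}.
$$

Multiply the two bounds, and use $\operatorname{Im}u=s_*\psi$ and $|u|\le2\psi^2$. This yields $|1-H|^2\ge|H|^2/(2(1+r))$.

*Case $|\psi|\le s_*/2$.* Now $\operatorname{Re}u\ge0$ and $|u|\le s_*^2$, so all the numbers $1/(u+\omega^2)$ lie in one closed quadrant. Keeping only the atom gives $|1-H|\ge s_*^{-2}$. By Jensen's inequality, we also have

$$
|\Lambda|\ge\frac1{\sqrt2}\int\frac{d\nu_1}{s_*^2+\omega^2}\ge\frac1{\sqrt2\,(1+r)},
$$

and hence $|1-H|\ge s_*^2/(2(1+r))$. Multiplying the two bounds yields $|1-H|^2\ge1/(2(1+r))$.

In both cases,

$$
\left|\frac{H}{1-H}\right|\le1+\sqrt{2(1+r)}\le(1+\sqrt2)\sqrt{1+r}.\qquad ∎
$$
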